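# THE OPTIMAL PROPAGATION ORDER IN GEOMETRIC COMMUNITY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for community detection in spatial networks spread labels outward from a seed and then repair the result in a refinement sweep. We determine how accurate the spreading phase can be, and which order attains that accuracy, for the Geometric Hidden Community Model with bounded log-likelihood ratios in dimension at least two. The optimal rule labels next the vertex with the largest likelihood margin. It makes $n^{1-E+o(1)}$ errors, and none when $E>1$, where $E$ is the minimum of the Chernoff–Hellinger exponent and a new variational exponent. No procedure does better, even if it is told each true label after guessing it. For the symmetric geometric block model, and whenever all likelihood ratios are at most $e^2$, one pass without refinement therefore achieves exact recovery down to the information-theoretic threshold. In some skewed models no single pass can. We also find the optimal exponent among orders that select a vertex before reading its edges, as existing methods do. For weak signals these orders need asymptotically twice the vertex intensity. Finally, we remove the witness-connectivity condition from the guarantee for the algorithm of Hoeneveld, Otto and Sala.

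## 1 INTRODUCTION

In a spatial network, each vertex is compared only with vertices nearby, so information about community labels has to travel. The standard algorithms for the Geometric Hidden Community Model (GHCM) label a small seed, propagate labels through the rest of the graph, and then revisit every vertex to correct the mistakes (Gaudio et al., 2024; 2025; Gaudio & Jin, 2026).

Hoeneveld et al. (2026) drew attention to the order of propagation. Their Algorithm A selects the vertex whose labeled neighbors offer the most Hellinger information. In simulations it makes far fewer propagation errors than a spatial sweep. Their theorem, however, gives it the same guarantee as block propagation. It does not say whether the order matters asymptotically, which order is best, or whether a good order makes refinement unnecessary.

**The issue: an edge helps only its later endpoint.** In any order, a vertex is labeled with half of its neighborhood available on average. The information-theoretic threshold is computed from the whole neighborhood. This suggests that propagation alone must lose a factor of about two.

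**Our approach: wait for decisive evidence.** We order vertices by the evidence they have actually received. A typical vertex accumulates evidence at the Kullback–Leibler rate, and in many models half a neighborhood is enough for it. The rare ambiguous vertices wait until they have the other half. Hoeneveld et al. (2026, Section 4) mention this rule and note that their conditional error bound fails for it, since the same edges both select and label a vertex. We show that it is optimal.

Our contributions are as follows.

- **The optimal order and its exponent.** Largest-margin-first propagation has the best error exponent of all propagation procedures, for any number of communities and any measurable dependence on distance (Theorem 4).
- **Exact recovery without refinement.** For broad classes of models, this exponent equals that of an oracle who knows all other labels (Corollary 6). Section 5 gives a model where every order falls short.
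- **The cost of choosing blindly.** We find the optimal exponent among orders that do not read a vertex's edges before selecting it. On the standard benchmark, fixed spatial orders, the rule of Algorithm A and the margin rule are separated by polynomial factors (Corollary 7).
- **Removal of witness connectivity.** For $d\ge2$, Algorithm A as published reaches the information-theoretic threshold (Theorem 8). This answers the first open question of Hoeneveld et al. (2026) in these dimensions.

**Related work.** Abbe et al. (2021) proved a lower bound for exact recovery in the geometric block model, and Gaudio et al. (2024) matched it. The threshold was extended under distinctness assumptions by Gaudio et al. (2025) and Gaudio & Jin (2026), to general two-community models by Gaudio & Guan (2025), and under witness connectivity by Hoeneveld et al. (2026). These achievability results all use refinement, as does the earlier method of Chen et al. (2016) for graphs with locality.

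Labeling the most confident site first is the heuristic of Chou & Brown (1990). Our lower bounds hold in the self-directed learning model of Goldman & Sloan (1994), where Diakonikolas et al. (2023) used margin-first orders for linear classification. The obstacles that we call traps are relatives of the islands in bootstrap percolation on random geometric graphs (Falgas-Ravry & Sarkar, 2023). The proofs also use half-space fronts from threshold growth (Gravner & Griffeath, 1993), the two-half-ball argument for random geometric graphs (Penrose, 2003), and the likelihood-ratio bound of sequential testing (Wald, 1945).

## 2 MODEL, ALGORITHM AND RECOVERY GUARANTEES

Put $L=\log n$. We measure distances in units of $L^{1/d}$.

**Definition 1 (GHCM).** Fix $\lambda,r>0$, a set $Z$ of $k\ge2$ labels, positive priors $\pi_a$, and laws $P_{ab}(y)=P_{ba}(y)$ with jointly measurable densities $p_{ab}(\cdot\,;y)$. All these laws coincide for $y>r$. Let $\mu(dx,a)=\lambda\pi_a\,dx$. The vertices $V$ and their labels $\sigma^*$ form a Poisson process of intensity $L\mu$ on the $d$-dimensional torus of volume $n/L$. Given these, the weights $X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}(|u-v|)$ are independent. Vertices within distance $r$ are *neighbors*. Locations and weights are observed.

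Let $\Omega$ be the group of permutations of $Z$ that preserve $\pi$ and, at almost every distance, $P$. The number of errors of a labeling is
$$\operatorname{err}(\hat\sigma)=\min_{\omega\in\Omega}\big|\{v:\hat\sigma(v)\ne\omega(\sigma^*(v))\}\big|.$$
*Exact recovery* means that $\operatorname{err}=0$ with high probability (whp).

Write $\phi_t(P,Q)=\int p^tq^{1-t}$. For a function $\psi$ of two laws, set
$$\langle\psi\rangle_{ab}=\lambda\int_{|y|\le r}\sum_c\pi_c\,\psi\big(P_{ac}(|y|),P_{bc}(|y|)\big)\,dy .$$
The Chernoff–Hellinger exponent is
$$I=\min_{a\ne b}\max_{t\in[0,1]}\langle1-\phi_t\rangle_{ab}=:\lambda/\lambda_{\rm IT}.$$
Exact recovery is impossible when $I<1$ (Gaudio & Jin, 2026, Theorem 1). The following assumption is in force throughout.

**Assumption 1.** We have $d\ge2$ and $I>0$. There is a constant $\rho$ such that $|\log(p_{ab}(x;y)/p_{a'b'}(x;y))|\le\rho$ for all labels, weights and distances.

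**Definition 2 (Propagation procedures).** A *propagation procedure* knows the parameters and the locations, and may randomize. From these it chooses a seed $A_0$ of $n^{o(1)}$ vertices. It then visits the other vertices one at a time, and $A_t$ denotes the seed together with the first $t$ of them. Knowing the true labels on $A_t$ and the weights of all edges that meet $A_t$, it chooses the next vertex and labels it irrevocably.

A procedure is *blind* if its choice of vertex uses only the weights inside $A_t$, and its label uses only those and the weights from the chosen vertex to $A_t$. A *scaffold* is a blind procedure that visits vertices in increasing order of $T(v)$, where $T$ is a deterministic measurable function on the torus with null level sets.

Revealing the true labels only strengthens our lower bounds. Our algorithms never see them. The propagation phase of Algorithm A and block propagation are both blind.

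**Definition 3 (Scores and trap exponents).** For $z=(x,a)$ and a measure $\nu$ on $\mathbb R^d\times Z$, let
$$s_{\rm KL}(z;\nu)=\min_{b\ne a}\int {\rm KL}(P_{ac}\|P_{bc})\,\nu(dy,dc),$$
$$s_{\rm Ch}(z;\nu)=\min_{b\ne b'}\max_{t\in[0,1]}\int-\log\phi_t(P_{bc},P_{b'c})\,\nu(dy,dc),$$
where all laws are evaluated at $|x-y|$. Define $s_{\rm Hel}$ like $s_{\rm Ch}$, with $t$ fixed at $1/2$. A vertex set is identified with the counting measure of its truly labeled points. The *trap exponent* of a score $s$ is
$$\Gamma(s)=\inf_{U,f}\Big\{\operatorname{Ent}(f)+\sup_{z\in U}s(z;f\mathbf 1_{U^c}\mu)\Big\},\qquad \operatorname{Ent}(f)=\int(f\log f-f+1)\,d\mu. \tag{1}$$
The infimum is over nonempty compact $U\subset\mathbb R^d\times Z$ and measurable $f:\mathbb R^d\times Z\to[0,1]$.

For an unlabeled vertex $u$, let $\mathcal L_a(u)=\sum_v\log p_{a\hat\sigma(v)}(X_{uv};|u-v|)$, summed over its labeled neighbors. To *label* $u$ is to assign it a maximizer of $\mathcal L_a(u)$. Its *margin* is the gap between the two largest of these $k$ numbers.

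**Algorithm C** (Largest margin first)

*Phase I (Initialization).* Choose $\lceil\sqrt L\rceil$ random vertices of $Q_0=[-r,r]^d$ and give them their maximum a posteriori (MAP) labeling, using the edges among them. Label the other vertices of $Q_0$. Then label the remaining vertices of the ball $B(0,L)$ in order of increasing norm.

*Phase II (Propagation).* While unlabeled vertices remain, label one with the largest margin.

There is no refinement phase. The MAP step takes time $n^{o(1)}$. With a heap of margins and unit-cost density evaluations, the total time is $O(n\log^2n)$ whp.

**Algorithm A\*** is the same, except that Phase II maximizes $s_{\rm Ch}$, computed from the labeled vertices and their estimated labels. It is blind. Algorithm A of Hoeneveld et al. (2026) applies MAP to all of $Q_0$, maximizes $s_{\rm Hel}$ in the same way, and finally relabels each vertex from all its neighbors.

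Our main result identifies the best order in each class.

**Theorem 4 (Optimal orders).** *Let $E=\min\{I,\Gamma(s_{\rm KL})\}$ and $E_{\rm blind}=\Gamma(s_{\rm Ch})$. Fix $\varepsilon>0$.*

*(a) Algorithm C has $\operatorname{err}\le n^{1-E+\varepsilon}$ whp. If $E<1$, every propagation procedure has $\operatorname{err}\ge n^{1-E-\varepsilon}$ whp.*

*(b) Algorithm A\* has $\operatorname{err}\le n^{1-E_{\rm blind}+\varepsilon}$ whp. If $E_{\rm blind}<1$, every blind procedure has $\operatorname{err}\ge n^{1-E_{\rm blind}-\varepsilon}$ whp.*

Both exponents are proportional to $\lambda$. Hence $E=1$ and $E_{\rm blind}=1$ are the sharp thresholds for one-pass exact recovery in the two classes. The following bounds often make it unnecessary to solve (1).

**Proposition 5 (Bounds on trap exponents).** *For every $\xi>0$,*
$$\Gamma(s_{\rm KL})\ge\min_{a\ne b}\langle1-e^{-{\rm KL}/2}\rangle_{ab},\qquad \Gamma(\xi s_{\rm Hel})\ge\min_{a\ne b}\langle1-\phi_{1/2}^{\xi/2}\rangle_{ab},$$
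$$\Gamma(s_{\rm Hel})\le\Gamma(s_{\rm Ch})\le\tfrac12\min_{a\ne b}\max_t\langle-\log\phi_t\rangle_{ab}.$$

**Corollary 6 (One pass at the information-theoretic threshold).** *Suppose that (i) $I=\min_{a\ne b}\langle1-\phi_{1/2}\rangle_{ab}$, or (ii) $\rho\le2$. Then $E=I$, so Algorithm C achieves exact recovery for every $\lambda>\lambda_{\rm IT}$.*

Call a model *mirror-symmetric* if $\phi_t=\phi_{1-t}$ for every pair $(P_{ac}(y),P_{bc}(y))$. Condition (i) holds for these models, and for all models with equal priors and two kernels $P_{\rm in},P_{\rm out}$. Condition (ii) holds for every Bernoulli model with edge probabilities in $[0.12,0.88]$, whatever the priors and the dependence on distance.

**Corollary 7 (Separation of orders).**

*(a) If all affinities $\phi_t(P_{ac}(y),P_{bc}(y))$ are at least $\phi_0\in(0,1)$, then $E_{\rm blind}\le\frac{\log(1/\phi_0)}{2(1-\phi_0)}I$. This factor is below $1$ for $\phi_0\ge0.21$ and tends to $1/2$ as $\phi_0\to1$.*

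*(b) In a mirror-symmetric model, $s_{\rm Ch}=s_{\rm Hel}$ and $E_{\rm blind}>I/2$. If $I<2$, every scaffold has $\operatorname{err}\ge n^{1-I/2-o(1)}$ whp.*

The same tools apply to the published three-phase algorithm.

**Theorem 8 (No witness condition).** *If $I>1$, Algorithm A achieves exact recovery.*

Thus both the witness-connectivity and the initialization-separation assumptions of Hoeneveld et al. (2026) can be dropped when $d\ge2$.

## 3 INTERPRETATION AND COMPARISON

**What a trap is.** Call a nonempty set $U\subseteq V$ a *$\theta$-trap* for $s$ if
$$s(u;V\setminus U)\le\theta L\qquad\text{for every }u\in U.$$
Some vertex of $U$ must be labeled first. It then has score at most $\theta L$, even if everything outside $U$ is known, so it is mislabeled with probability about $n^{-\theta}$ or more. Thinning the point process to relative density $f$ around a given location has probability about $n^{-\operatorname{Ent}(f)}$. Formula (1) balances these two costs.

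**Why the scores differ.** A blind procedure commits to a vertex before it knows whether that vertex's edges are misleading, so its error is governed by Chernoff information. The margin rule postpones vertices with ambiguous edges. Each neighborhood contains only boundedly many vertices with atypical edges, so postponing them costs the others almost nothing. The labeled region therefore advances at the Kullback–Leibler rate.

**Why half a neighborhood can suffice.** Jensen's inequality gives ${\rm KL}\ge-2\log\phi_{1/2}$. In Proposition 5, this factor of two cancels the factor lost by seeing only one side of a vertex.

## 4 PROOF OVERVIEW

**Initialization.** We compare the truth with a sample from the posterior. A continuity argument shows that they differ by a single permutation throughout the seed region (Appendix B).

**Traps.** A fixed-point argument shows that, for $\theta<\Gamma(s)$, a front can advance while keeping every score above $\theta L$. Different communities may lag behind one another in this front. When $d\ge2$, fronts pass around atypical regions, so traps break into bounded pieces. A large-deviation bound then counts them (Appendix C).

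**Propagation.** Likelihood-ratio martingales control the errors regardless of how vertices are selected. When the largest margin first drops below $\theta L$, the unlabeled vertices essentially form a $\theta$-trap. Summing over $\theta$ gives the upper bounds (Appendix D). For the lower bounds, we charge each trap to its first visited vertex (Appendix E).

## 5 EXAMPLES

**The three-community benchmark.** Hoeneveld et al. (2026, Section 5.5) use equal priors, $P_{\rm in}={\rm Ber}(0.8)$ and $P_{\rm out}={\rm Ber}(0.2)$. This model is mirror-symmetric, with informative affinity $0.8$. The selection rule of Algorithm A is therefore the optimal blind rule, and our results give the following comparison.

| Order | Error exponent | Intensity needed for exact recovery in one pass |
|---|---|---|
| Any scaffold | at most $0.5\,I$ | at least $2\lambda_{\rm IT}$ |
| Best blind order | between $0.527\,I$ and $0.558\,I$ | between $1.79\lambda_{\rm IT}$ and $1.90\lambda_{\rm IT}$ |
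| Largest margin first | $I$ | $\lambda_{\rm IT}$ |

**A model where one pass is not enough.** Take two communities, with $P_{11}={\rm Ber}(1-10^{-6})$ and $P_{12}=P_{22}={\rm Ber}(1/2)$ up to distance $r$. Put $w=\lambda\pi_1\operatorname{vol}B(0,r)$. The choice $t=1/4$ gives
$$I\ge\big(1-2^{-3/4}(1+10^{-3/2})\big)w>0.386\,w.$$
In (1), take $f=1$ and $U=B(0,R)\times\{1\}$, and let $R\to\infty$. This gives $E\le\frac12w\log2<0.347\,w$. On an interval of intensities, Algorithm A with refinement thus succeeds while every propagation procedure fails.

## 6 DISCUSSION AND OPEN PROBLEMS

The order of propagation changes the error exponent, and the best order uses the observed evidence. Our results assume known parameters, bounded log-likelihood ratios and $d\ge2$. We have no closed form for (1) in general, and it would be interesting to describe its optimal traps. It also remains to extend Theorem 4 to Gaussian weights and to dimension one, where a front cannot pass around an obstacle.

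## A THEORETICAL BACKGROUND

### A.1 Conventions and Poisson estimates

Positive constants $c,C$ do not depend on $n$. Whp $|V|=O(n)$, and all balls of any fixed radius contain $O(L)$ vertices. We restrict to this event whenever we condition on $(V,\sigma^*)$. Expected sums over vertices are evaluated with the Mecke equation.

A *score* is one of $s_{\rm KL}$, $s_{\rm Ch}$ and $\xi s_{\rm Hel}$. Each is formed by taking minima and maxima of integrals $\int\kappa(x-y,c)\,\nu(dy,dc)$. The kernels $\kappa$ are nonnegative, radial, uniformly bounded and supported in $B(0,r)$. They form a totally bounded family in the supremum norm, because $\log\phi_t$ is $\rho$-Lipschitz in $t$.

Scores are therefore increasing in $\nu$ and invariant under rigid motions. For $0\le f\le1$, the map $z\mapsto s(z;f\mu)$ is uniformly continuous, by continuity of translation in $L^1$.

**Lemma 9 (Concentration of scores).** *Let $\Pi$ be Poisson with intensity $Lf\mu$, where $0\le f\le1$. For every $\varepsilon>0$ there is $c>0$ such that, uniformly in $f$ and $z$,*
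$$\mathbb P\big(|s(z;\Pi)-Ls(z;f\mu)|>\varepsilon L\big)=O(n^{-c}).$$

*Proof.* Apply Bernstein's inequality to the number of points within distance $r$ of $z$, and to the integral of each kernel in a finite net of the family. □

We use one standard large-deviation result, the Poisson form of Sanov's theorem (Léonard, 2000; see also Dembo & Zeitouni, 1998).

**Proposition 10.** *Let $\Pi$ be Poisson with intensity $L\mu$ on a compact set. For every weakly closed set $\mathcal F$ of finite measures,*
$$\limsup_{L\to\infty}L^{-1}\log\mathbb P(\Pi/L\in\mathcal F)\le-\inf\{\operatorname{Ent}(f):f\ge0,\ f\mu\in\mathcal F\}.$$

### A.2 Adaptive exploration

**Lemma 11 (Exploration bound).** *Run any propagation procedure, and condition on $(V,\sigma^*)$ and on its random choices. Let $g_{uv}\ge0$ be functions with $\mathbb Eg_{uv}(X_{uv})\le1$. For distinct $u_1,\dots,u_j\notin A_0$ and $y>0$,*
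$$\mathbb P\Big(\max_{t:\,u_i\notin A_t}\prod_{v\in A_t}g_{u_iv}(X_{u_iv})\ge y\ \text{ for all }i\le j\Big)\le y^{-j}.$$

*Proof.* Freeze the $i$th product when it reaches $y$ or when $u_i$ is visited. The next vertex $v$ is determined by the edges meeting $A_t$. The edges from $v$ to the unvisited $u_i$ are distinct and not yet revealed. They are therefore conditionally independent, with their original laws. The product of the $j$ frozen products is thus a nonnegative supermartingale with initial mean at most one. Apply Markov's inequality to its final value. □

For $u\notin S$ with $\sigma^*(u)=a$, and for $b\ne a$, write
$$\Lambda_b(u;S)=\sum_{v\in S}\log\frac{p_{a\sigma^*(v)}}{p_{b\sigma^*(v)}}(X_{uv};|u-v|).$$
Let $K_b(u;S)$ be the corresponding sum of divergences ${\rm KL}(P_{a\sigma^*(v)}\|P_{b\sigma^*(v)})$, so that $s_{\rm KL}(u;S)=\min_bK_b(u;S)$.

Given $\varepsilon>0$, call $u$ *atypical* if $|\Lambda_b(u;A_t)-K_b(u;A_t)|>\varepsilon L$ for some $b$ and some $t$ with $u\notin A_t$. Let $Y_{uv}$ be the centered summand of $\Lambda_b$. By Hoeffding's lemma, Lemma 11 applies with $g_{uv}=\exp(\pm\xi Y_{uv}-\xi^2\rho^2/2)$ for neighbors and $g_{uv}=1$ otherwise. Taking $\xi$ small and summing over signs and labels, we see that for large $n$ the set $W$ of atypical vertices satisfies
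$$\mathbb P(u_1,\dots,u_j\in W\mid V,\sigma^*)\le n^{-cj}\qquad\text{for all distinct }u_1,\dots,u_j. \tag{2}$$

Any random set satisfying (2) is *locally sparse*: there is a constant $M$ such that whp no vertex has more than $M$ neighbors in it. Indeed, the failure probability is at most $O(n)(CL)^{M+1}n^{-c(M+1)}$.

## B EXACT RECOVERY ON THE INITIAL SET

**Lemma 12 (MAP on a cube).** *Take $m$ independent uniform points of $Q_0$, with labels and weights drawn from the model. As $m\to\infty$, the MAP labeling belongs to $\Omega\sigma^*$ whp.*

*Proof.* Let $\sigma'$ be a sample from the posterior. It suffices to show that $\sigma'\in\Omega\sigma^*$ whp. This orbit then has posterior mass tending to one in probability. Its at most $k!$ members have equal mass, so it contains every MAP labeling.

For a labeling $\sigma$, let $\pi(\sigma)$ be its prior probability and put
$$D(\sigma)=\sum_{u<v}-\log\phi_{1/2}\big(P_{\sigma(u)\sigma(v)},P_{\sigma^*(u)\sigma^*(v)}\big),$$
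with laws evaluated at $|u-v|$. The posterior mass of $\sigma$ is at most the square root of its ratio to that of $\sigma^*$. Hence
$$\mathbb P(\sigma'=\sigma\mid\text{locations},\sigma^*)\le\sqrt{\pi(\sigma)/\pi(\sigma^*)}\,e^{-D(\sigma)}. \tag{3}$$
Summing over the $k^m$ labelings shows that $D(\sigma')\le Cm$ whp.

*Step 1: $\sigma'$ is within Hamming distance $o(m)$ of the orbit.* Let $\gamma_m$ be the empirical law of the triples $(u,\sigma^*(u),\sigma'(u))$. The labeling $\sigma'$ has the same joint law with the locations as $\sigma^*$. So both location–label marginals of $\gamma_m$ converge in probability to ${\rm Unif}(Q_0)\otimes\pi$. Define
$$h\big((x,a,b),(y,c,c')\big)=\big\|P_{ac}(|x-y|)-P_{bc'}(|x-y|)\big\|_{\rm TV}.$$
Since $\|P-Q\|_{\rm TV}^2\le-2\log\phi_{1/2}(P,Q)$, we have $\iint h\,d\gamma_md\gamma_m\to0$ in probability.

Approximate $h$ in $L^1(Q_0^2)$ by a sequence of bounded continuous functions. The empirical approximation errors, maximized over labels, depend only on the locations and obey the law of large numbers. Every subsequence has a further subsequence along which all these convergences are almost sure. Any weak limit point $\gamma$ along it satisfies $\iint h\,d\gamma\,d\gamma=0$ and has the two marginals above.

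Put $G_{ab}(x)=\int h((x,a,b),\cdot)\,d\gamma$. This is a sum of convolutions of bounded functions, so it is continuous. For $b\ne b'$, the triangle inequality gives
$$G_{ab}(x)+G_{ab'}(x)\ge\frac1{|Q_0|}\int_{Q_0}\sum_{c'}\pi_{c'}\big\|P_{bc'}(|x-y|)-P_{b'c'}(|x-y|)\big\|_{\rm TV}\,dy>0.$$
The last inequality holds because $I>0$ and $Q_0$ contains an orthant of $B(x,r)$.

For fixed $a$, the closed sets $\{G_{ab}=0\}$, $b\in Z$, are therefore disjoint. They cover almost all of $Q_0$, and hence all of it. Since $Q_0$ is connected, one of them is the whole cube. Call its index $\omega(a)$. Then $\gamma$ is concentrated on $\{b=\omega(a)\}$, and its marginals force $\omega$ to be a permutation preserving $\pi$. The identities $G_{a\omega(a)}(0)=0$ show that $\omega\in\Omega$. This proves Step 1.

*Step 2: the distance is zero.* By Hoeffding's inequality and the orthant observation, whp every point has Hellinger score at least $cm$ from the other points. If $\sigma$ differs from a member of the orbit at exactly $j$ points, then counting pairs with one changed endpoint gives $D(\sigma)\ge j(cm-\rho j)$. By (3), the labelings with $1\le j\le cm/(2\rho)$ have total probability at most
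$$k!\sum_{j\ge1}\big(Cme^{-cm/2}\big)^j=o(1).\qquad\square$$

**Lemma 13 (Phase I).** *There is $c_0>0$ such that whp*
$$s_{\rm Hel}\big(u;\{v\in V:|v|<|u|\}\big)>c_0L\qquad\text{for all }u\in V\cap B(0,L)\setminus Q_0. \tag{4}$$
*Whp Phase I outputs the restriction of $\omega\circ\sigma^*$ for some $\omega\in\Omega$.*

*Proof.* If $|u|\ge r$, the ball $B(0,|u|)$ contains the sector of $B(u,r)$ of half-angle $\pi/3$ that points toward the origin. Since $I>0$, Lemma 9 and a union bound over polylogarithmically many vertices give (4).

Lemma 12 handles the MAP step. The order of the later steps does not depend on the weights. So the probability that the first error occurs at $u$ is at most $k\,\mathbb Ee^{-s_{\rm Hel}(u;S)}$, where $S$ is the set labeled before $u$. For each of the $O(L)$ vertices of $Q_0$, the initial sample alone makes this $O(e^{-c\sqrt L})$. For the other vertices, the conditional bound on the event (4) is $kn^{-c_0}$. Both sums tend to zero. □

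## C TRAPS

Fix a score $s$ and write $\Gamma=\Gamma(s)$.

### C.1 Advancing fronts

**Lemma 14 (Large balls grow).** *Let $\theta<\Gamma$. There are $h\in[0,\infty)^Z$ and $\delta,R_0>0$ such that the sets $\mathcal B_R=\{(x,a):|x|\le R+h_a\}$ satisfy*
$$s(z;\mathbf 1_{\mathcal B_R}\mu)\ge\theta\qquad\text{for all }R\ge R_0\text{ and }z\in\mathcal B_{R+\delta}\setminus\mathcal B_R.$$

*Proof.* For $h\in\mathbb R^Z$, let $F_a(h)$ be the score of $(0,a)$ from the restriction of $\mu$ to $\{(y,c):y_1\le h_c-h_a\}$. This is a bounded continuous function of the differences $h_c-h_a$, truncated to $[-r,r]$. Put $\Theta=\sup_h\min_aF_a(h)$. We claim that $\Gamma\le\Theta$.

For each integer $j\ge1$, Brouwer's theorem gives $h^j$ with $h^j=jF(h^j)$. In particular, $\min_ah^j_a\le j\Theta$. Along a subsequence, $h^j-\min_ah_a^j$ converges to some $h\in[0,\infty]^Z$. The set $Z_0$ of its finite coordinates is nonempty, and for $a\in Z_0$,
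$$F_a(h)=\lim_jF_a(h^j)=\lim_jh^j_a/j\le\Theta.$$

In (1), take $f=1$ and $U=\{(x,a):a\in Z_0,\ |x|\le R-h_a\}$. For $|y-x|\le r$ and large $|x|$,
$$|y|=|x|+\langle y-x,x/|x|\rangle+O(1/|x|). \tag{5}$$
Consider $(x,a)\in U$ with $|x|\ge R/2$. Every $(y,c)\in U^c$ within distance $r$ of it satisfies
$$\langle x-y,x/|x|\rangle\le h_c-h_a+O(1/R).$$
Its score is thus at most $F_a(h)+o(1)$. If instead $|x|<R/2$ and $R$ is large, only labels outside $Z_0$ contribute, and the same bound holds by monotonicity. Letting $R\to\infty$ proves the claim.

Now choose a finite $h$ with $\min_aF_a(h)>\theta$, and add a constant to make it nonnegative. By (5), near a point $(x,a)\in\mathcal B_{R+\delta}\setminus\mathcal B_R$ the set $\mathcal B_R$ contains
$$\{(y,c):\langle y-x,x/|x|\rangle\le h_c-h_a-\delta-O(1/R)\}.$$
It remains to take $\delta$ small and $R_0$ large. □

### C.2 Traps are local

For $\theta\ge0$, let $\mathcal T_\theta$ be the union of all $\theta$-traps that avoid $B(0,L)$. It depends only on $(V,\sigma^*)$.

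**Lemma 15 (Localization).** *Let $\theta<\Gamma$. There are $O(n)$ deterministic cubes of bounded side such that whp each vertex of $\mathcal T_\theta$ lies in a $\theta$-trap contained in one of them.*

*Proof.* Apply Lemma 14 at a level strictly between $\theta$ and $\Gamma$, and increase $R_0$ to at least $2r\sqrt d$. Divide the torus into congruent cubic cells with side in $[r,2r]$. Call their centers *sites*.

A site $x$ is *good* if, for each $R\in R_0+\delta\mathbb Z$ with $R_0\le R\le R_0+2r\sqrt d$, every vertex in $x+(\mathcal B_{R+\delta}\setminus\mathcal B_R)$ has score greater than $\theta L$ from the vertices in $x+\mathcal B_R$. By Lemma 9, a site is bad with probability at most $n^{-c}$.

Goodness has a bounded range of dependence. Hence any $D$ sites are all bad with probability at most $n^{-c'D}$, where $c'$ depends neither on $D$ nor on the cell side. Fix an integer $D>1/c'$. Whp every lattice cube of radius $2D$ then contains fewer than $D$ bad sites.

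Choose the cell side so that $D$ divides the number of cells along each axis, and use lattice coordinates. Around each site of $D\mathbb Z^d$, one of the $\ell^\infty$-spheres of radii $D,\dots,2D-1$ consists entirely of good sites. Select one such *shell* for each center.

Since $d\ge2$, each shell is connected when diagonal steps are allowed. Shells with adjacent centers also intersect. Indeed, suppose by symmetry that the centers are $0$ and $De_1$ and the radii are $j\le j'$. Then both shells contain $(D-j',j,0,\dots,0)$. The union of all the shells is therefore connected.

Let $U$ be a $\theta$-trap avoiding $B(0,L)$. Call a site $x$ *clear* if $U$ avoids $x+\mathcal B_{R_0}$. If $x$ is clear and good, induction on $R$ and monotonicity of the score show that $U$ avoids $x+\mathcal B_{R_0+2r\sqrt d}$. All sites adjacent to $x$ are then clear. The shell around the origin is clear, so every shell is clear. In particular, $U$ has no vertex in any cell of a shell.

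Each $u\in U$ lies strictly inside some shell. Let $U'$ be the part of $U$ inside that shell. No vertex of $U'$ has a neighbor in $U\setminus U'$, so $U'$ is a $\theta$-trap. It lies in the lattice cube of radius $2D$ around the center of the shell. □

### C.3 Counting traps

**Proposition 16.** *Fix $\varepsilon>0$.*

*(a) If $0\le\theta<\Gamma$, then $|\mathcal T_\theta|\le n^{1-\Gamma+\theta+\varepsilon}$ whp.*

*(b) If $\Gamma+\varepsilon<1$, there is $\theta\ge0$ such that whp $V$ contains at least $n^{1-\Gamma+\theta-\varepsilon}$ disjoint $\theta$-traps, each of size $O(L)$.*

*Proof.* (a) By Lemma 15 and Markov's inequality, it suffices to prove that, for a fixed closed cube $Q$,
$$\mathbb P(Q\text{ contains a }\theta\text{-trap})\le n^{-\Gamma+\theta+o(1)}. \tag{6}$$

Fix $\eta>0$. Convolve every kernel with a narrow continuous probability density, and let $\tilde s$ be the resulting score. It is jointly continuous in $z$ and, for the weak topology, in $\nu$. Let $g(y)$ be the supremum, over kernels and labels, of the change in the kernel at displacement $y$. Then $g$ is uniformly bounded and supported in $B(0,2r)$. By total boundedness of the family, $\int g$ can be made arbitrarily small.

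The probability that some $u\in V\cap Q$ has $\sum_{v\ne u}g(u-v)>\eta L$ is at most
$$CL\exp\Big(-\xi\eta L+\lambda L\int(e^{\xi g}-1)\Big)$$
for any $\xi>0$. Take $\xi=(\Gamma+2)/\eta$. Then make $\int g$ so small that this bound is $O(n^{-\Gamma})$ and that $\lambda\int g\le\eta$.

Let $Q^+$ be the closed $2r$-neighborhood of $Q$. Let $\mathcal F$ consist of the finite measures $\nu$ on $Q^+\times Z$ for which some nonempty compact $U\subseteq Q\times Z$ satisfies
$$\sup_{z\in U}\tilde s(z;\mathbf 1_{U^c}\nu)\le\theta+\eta.$$
Outside the event just bounded, a trap in $Q$ places the normalized point process in $\mathcal F$.

The set $\mathcal F$ is closed. To see this, let $\nu_j\to\nu$ with witnessing sets $U_j$, and pass to a subsequence along which $U_j\to U$ in the Hausdorff metric. Let $0\le\chi\le1$ be continuous and vanish near $U$. Then $\chi\nu_j\le\mathbf 1_{U_j^c}\nu_j$ for large $j$. Given $z\in U$, choose $z_j\in U_j$ tending to $z$. We obtain
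$$\tilde s(z;\chi\nu)=\lim_j\tilde s(z_j;\chi\nu_j)\le\theta+\eta.$$
Letting $\chi\uparrow\mathbf 1_{U^c}$ shows that $\nu\in\mathcal F$.

Suppose that $f\mu\in\mathcal F$. Replace $f$ by $\min(f,1)$ and extend it by $1$ outside $Q^+$. Neither the entropy nor the scores on $U$ increase. Replacing $\tilde s$ by $s$ then changes the scores by at most $\eta$. Thus (1) gives $\operatorname{Ent}(f)\ge\Gamma-\theta-2\eta$. Proposition 10 now yields (6), since $\eta$ is arbitrary.

(b) Put $\eta=\varepsilon/4$. Choose $(U,f)$ whose largest score $\theta_0$ satisfies $\operatorname{Ent}(f)+\theta_0\le\Gamma+\eta$. By uniform continuity and monotonicity, we may enlarge $U$ to a small closed neighborhood while keeping all scores at most $\theta_0+\eta$. Now $\mu(U)>0$. Reset $f$ to $1$ on $U$ and at all locations farther than $r$ from $U$. This preserves the scores and does not increase the entropy.

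Set $\theta=\theta_0+2\eta$, and let $H$ be the event that the points in $U$ form a $\theta$-trap. Under intensity $Lf\mu$, Lemma 9 shows that $H$ has probability $1-o(1)$. The relative entropy of this Poisson law with respect to the original one is $L\operatorname{Ent}(f)$. The data-processing inequality therefore gives
$$\mathbb P(H)\ge n^{-\operatorname{Ent}(f)-o(1)}\ge n^{-\Gamma+\theta-3\eta-o(1)}.$$
The torus contains at least $cn/L$ disjoint translates of the region on which $H$ depends. Binomial concentration completes the proof. □

### C.4 Bounds on the exponents

*Proof of Proposition 5.* Let $s$ be $s_{\rm KL}$ or $\xi s_{\rm Hel}$, and fix $(U,f)$. Choose $z^-,z^+\in U$ with the smallest and largest first coordinate. Let $H^-$ be the open half-ball of radius $r$ to the left of $z^-$, and $H^+$ the one to the right of $z^+$, each with all labels. These sets are disjoint from each other and from $U$.

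Let $\kappa^\pm$ be the kernels, centered at $z^\pm$, that attain the two scores. The supremum in (1) is at least the average of these scores. So the expression in (1) is at least
$$\sum_\pm\int_{H^\pm}\big(f\log f-f+1+\tfrac12f\kappa^\pm\big)\,d\mu\ \ge\ \sum_\pm\int_{H^\pm}\big(1-e^{-\kappa^\pm/2}\big)\,d\mu,$$
by pointwise minimization over $f$. Each integral on the right is half the integral over the full ball. This proves the first two bounds.

Next, $s_{\rm Hel}\le s_{\rm Ch}$ gives $\Gamma(s_{\rm Hel})\le\Gamma(s_{\rm Ch})$. For the last bound, take $f=1$ and $U=B(0,R)\times Z$, use (5), and let $R\to\infty$. □

*Proof of Corollary 6.* By Proposition 5, it suffices to show that $\min_{a\ne b}\langle1-e^{-{\rm KL}/2}\rangle_{ab}\ge I$. Under (i), this follows from ${\rm KL}\ge-2\log\phi_{1/2}$.

Under (ii), we show that ${\rm KL}(P\|Q)\ge-2\log\phi_{1-t}(P,Q)$ for every $t$. Put $\psi(t)=\log\phi_{1-t}(P,Q)$. Then $\psi(0)=\psi(1)=0$ and ${\rm KL}(P\|Q)=-\psi'(0)$. Consequently
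$$-\psi'(0)+2\psi(t)=\int_0^1k_t(x)\psi''(x)\,dx,\qquad k_t(x)=1-x-2\min(x,t)\big(1-\max(x,t)\big).$$
For $t\le1/2$, the function $k_t$ is nonnegative and we are done. For $t>1/2$, it is positive before $x=1/(3-2t)$ and nonpositive afterwards.

Now $\psi''$ and $\psi'''$ are the variance and third central moment of a variable whose range has length at most $2\rho\le4$. Hence $\psi'''\le4\psi''$, and $e^{-4x}\psi''(x)$ is nonincreasing. Because $k_t$ changes sign only once, it suffices to check that $\int_0^1k_t(x)e^{4x}dx\ge0$. Apply the displayed identity to $\psi_0(x)=e^{4x}-1-x(e^4-1)$. With $m=(e^4-1)/4$, this gives
$$16\int_0^1k_t(x)e^{4x}dx\ge e^4-5-2(m\log m-m+1)>49.5-44.8>0.\qquad\square$$

## D PROPAGATION PROOF

We treat Algorithms C, A\* and A together. By Appendix B, their initial labels agree with $\omega\circ\sigma^*$ whp for some $\omega\in\Omega$. Replacing $\sigma^*$ by $\omega\circ\sigma^*$ preserves the joint law of labels and data. At the cost of a factor $k!$ in failure probabilities, we may therefore work on the event that the initial labels equal $\sigma^*$.

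The *priority* of a vertex is the quantity maximized in Phase II. For $\theta>0$, let $\tau_\theta$ be the first time in that phase at which no unlabeled vertex has priority at least $\theta L$. Let $\tau_0$ be the end of the phase, and let $S_u$ be the set labeled before $u$.

### D.1 Errors at high priority

Call $u$ *$\theta$-misled* if, for some $b\ne\sigma^*(u)$:

- for Algorithm C, $\Lambda_b(u;S_u)\le-\theta L+\sqrt L$;
- for Algorithms A\* and A, $\Lambda_b(u;S_u)\le\sqrt L$ and $s_{\rm Ch}(u;S_u)\ge\theta L-\sqrt L$.

**Lemma 17 (Sparse errors).** *For distinct vertices $u_1,\dots,u_j$,*
$$\mathbb P(u_1,\dots,u_j\text{ are }\theta\text{-misled}\mid V,\sigma^*)\le\big(ke^{2\sqrt L}n^{-\theta}\big)^j. \tag{7}$$
*For every $\varepsilon>0$ there is $M$ such that the following hold whp. Up to time $\tau_\varepsilon$, no vertex has more than $M$ mislabeled neighbors. For every $\theta\ge\varepsilon$, each vertex mislabeled before $\tau_\theta$ is $\theta$-misled.*

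*Proof.* For Algorithm C, apply Lemma 11 with $g_{uv}=p_{b\sigma^*(v)}/p_{\sigma^*(u)\sigma^*(v)}$, and sum over the choice of $b$ at each $u_i$.

For the blind algorithms, the edges from $u$ to $S_u$ are still unread when $u$ is selected. Conditionally on the past, Chernoff's bound gives
$$\mathbb P\big(\Lambda_b(u;S_u)\le\sqrt L\big)\le e^{\sqrt L-s_{\rm Ch}(u;S_u)}.$$
Successive conditioning at the times when the $u_i$ are selected proves (7).

By (7), the $\varepsilon$-misled vertices are locally sparse, with some constant $M$. We now argue by induction on time. Suppose that all earlier errors are at $\varepsilon$-misled vertices. Then the likelihood differences and scores used by the algorithm differ from their true-label values by at most $2\rho M\le\sqrt L$. Since $s_{\rm Hel}\le s_{\rm Ch}$, a vertex mislabeled with priority at least $\theta L$ is $\theta$-misled. If $\theta\ge\varepsilon$, it is also $\varepsilon$-misled, which continues the induction. □

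### D.2 Upper bounds in Theorem 4

Consider Algorithm C first. Write $\Gamma=\Gamma(s_{\rm KL})$, which is positive by Proposition 5. Fix a small $\varepsilon>0$. Enlarge $M$ so that, by (2), it also bounds the number of atypical neighbors of every vertex.

*The unlabeled vertices form a trap.* Let $\theta\ge\varepsilon$. At time $\tau_\theta$, let $A$ be the labeled set and $U$ the set of typical unlabeled vertices. For $u\in U$ with true label $a$, the margin is at least $\min_{b\ne a}(\mathcal L_a(u)-\mathcal L_b(u))$. Hence
$$\theta L>\min_b\Lambda_b(u;A)-2\rho M\ge s_{\rm KL}(u;A)-\varepsilon L-2\rho M.$$
Adding the atypical vertices to $A$ raises the score by at most $\rho M$. Thus $U$ is empty or is a $(\theta+3\varepsilon)$-trap, and so
$$U\subseteq\mathcal T_{\theta+3\varepsilon}. \tag{8}$$

*Counting errors by level.* Put $\theta_j=j\varepsilon$ and $J=\lfloor\Gamma/\varepsilon\rfloor-4$. Every error before $\tau_{\theta_J}$ occurs at a $\theta_J$-misled vertex. By (7), the conditional expected number of these is at most $n^{1-\Gamma+5\varepsilon+o(1)}$.

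Now let $0\le j<J$, and consider a vertex $u$ mislabeled between $\tau_{\theta_{j+1}}$ and $\tau_{\theta_j}$. There are two cases.

*Case 1: $u$ has a neighbor in $\mathcal T_{\theta_{j+1}+3\varepsilon}$.* The set of such vertices is determined by $(V,\sigma^*)$. By Proposition 16(a), whp it has size at most $n^{1-\Gamma+\theta_j+5\varepsilon}$. If $j\ge1$, then $u$ must also be $\theta_j$-misled. By (7), or trivially when $j=0$, the conditional expected number of candidates for $u$ is at most $n^{1-\Gamma+5\varepsilon+o(1)}$.

*Case 2: $u$ has no such neighbor.* By (8), all but $M$ of its neighbors were labeled by time $\tau_{\theta_{j+1}}$, and at most $M$ of those labels are wrong. The error therefore implies that $\Lambda_b(u;V\setminus\{u\})\le4\rho M$ for some $b$. For a vertex with label $a$, the Poisson exponential formula gives
$$\mathbb Ee^{-t\Lambda_b(u;V\setminus\{u\})}=n^{-\langle1-\phi_{1-t}\rangle_{ab}}.$$
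Optimizing over $t$ shows that, for every constant $C$,
$$\mathbb E\big|\{u\in V:\min_b\Lambda_b(u;V\setminus\{u\})\le C\}\big|=O(n^{1-I}). \tag{9}$$

Markov's inequality now gives $\operatorname{err}\le n^{1-\Gamma+6\varepsilon}+n^{1-I+\varepsilon}$ whp. Since $\varepsilon$ is arbitrary, the upper bound in (a) follows.

For Algorithm A\*, use $s_{\rm Ch}$ and $\Gamma=E_{\rm blind}$. By Lemma 17, the entire unlabeled set at time $\tau_\theta$ is empty or is a $(\theta+\varepsilon)$-trap. Every vertex labeled after $\tau_{\theta_{j+1}}$ therefore belongs to $\mathcal T_{\theta_{j+1}+\varepsilon}$. The count in Case 1 covers all these vertices and proves the upper bound in (b). □

### D.3 Proof of Theorem 8

As $\xi\to\infty$, the quantity $\langle1-\phi_{1/2}^{\xi/2}\rangle_{ab}$ increases to $\langle\mathbf 1_{P\ne Q}\rangle_{ab}\ge I>1$. By Proposition 5, we can fix $\xi$ with $\Gamma(\xi s_{\rm Hel})>1$.

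Choose $0<\theta<c_0$ with $\xi\theta<\Gamma(\xi s_{\rm Hel})-1$. Proposition 16(a), applied to $\xi s_{\rm Hel}$ at level $\xi\theta$, shows that whp no $\theta$-trap for $s_{\rm Hel}$ avoids $B(0,L)$. If a $\theta$-trap avoided $Q_0$ but met $B(0,L)$, its vertex of smallest norm would violate (4). So whp no $\theta$-trap avoids $Q_0$.

By Lemma 17, any vertices still unlabeled at time $\tau_{\theta/2}$ would form such a trap. Hence all vertices are labeled by that time, and each has at most $M$ mislabeled neighbors. A refinement error at $u$ then requires $\Lambda_b(u;V\setminus\{u\})\le2\rho M$ for some $b$. By (9), whp no such vertex exists. □

## E LOWER BOUNDS

Composing the output of a procedure with a fixed permutation gives another procedure of the same class. By a union bound over $\Omega$, it suffices to bound the number $N$ of disagreements with $\sigma^*$ itself.

Let $q_t$ be the probability that the next announced label is wrong, given the procedure's history. Here we do not condition on the labels of unvisited vertices. If $N_t$ counts the errors in the first $t$ steps, then $\exp(-N_t+(1-e^{-1})\sum_{i<t}q_i)$ is a supermartingale. Consequently
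$$\mathbb P\Big(\sum_tq_t\ge y,\ N\le y/2\Big)\le e^{-(1/2-1/e)y}. \tag{10}$$
It remains to bound $\sum_tq_t$ from below.

### E.1 General procedures

*The trap bound.* Suppose that $\Gamma=\Gamma(s_{\rm KL})<1$, and fix a small $\varepsilon>0$. Proposition 16(b) supplies $n^{1-\Gamma+\theta-\varepsilon}$ disjoint $\theta$-traps of size $O(L)$. Only $n^{o(1)}$ of them meet the seed. By (2) and Markov's inequality, whp only a vanishing fraction of them contain an atypical vertex.

The procedure's choices are functions of its history, so the likelihood of that history factors over the unvisited vertices. The posterior probability that an unvisited vertex $u$ has label $a$ is thus proportional to
$$\pi_a\prod_{v\in A_t}p_{a\sigma^*(v)}(X_{uv};|u-v|).$$

Consider a trap that avoids the seed and has no atypical vertex. Let $u$ be its first visited vertex, selected at time $t$, and let $b$ minimize $\Lambda_b(u;A_t)$. Since $A_t$ avoids the trap,
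$$-\varepsilon L\le\Lambda_b(u;A_t)\le(\theta+\varepsilon)L.$$
One of $\sigma^*(u)$ and $b$ maximizes the likelihood. Both therefore have posterior probability at least $(\min_a\pi_a)n^{-\theta-\varepsilon}$. Whatever label is announced, $q_t$ is at least this large. Summing over the traps and applying (10) gives $N\ge cn^{1-\Gamma-2\varepsilon}$ whp.

*The single-vertex bound.* Suppose that $I<1$. Fix at least $cn/L$ congruent cubes of volume $1/L$, at mutual distances greater than $2r$. Let $T$ consist of the vertices that are alone in one of these cubes. Enlarge the history by revealing, at the outset, all weights and all labels outside $T$.

The labels in $T$ are then conditionally independent. So the conditional error probability at $u\in T\setminus A_0$ is at least $g_u$, the Bayes error for $u$ given its weights and its neighbors' labels. The contributions of different cubes to $\sum_{u\in T}g_u$ are independent and lie in $[0,1]$.

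The observations at $u$ can be simulated from $\lceil L\rceil$ independent copies of a Poisson experiment with neighbor intensity $\mu$. For labels $a$ and $b$, that experiment has Chernoff information $\max_t\langle1-\phi_t\rangle_{ab}$. Chernoff's theorem states that this quantity is the exponential rate of the Bayes error under repetition (Dembo & Zeitouni, 1998, Section 3.4). Each cube holds exactly one vertex with constant probability, so it contributes at least $n^{-I-o(1)}$ in expectation.

It follows that $\sum_{u\in T}g_u\ge n^{1-I-o(1)}$ whp. Removing the seed loses only $n^{o(1)}$. Applying (10) to the enlarged history completes the proof of Theorem 4(a). □

### E.2 Blind procedures and scaffolds

When a blind procedure selects $u$, the label of $u$ still has law $\pi$, and its edges to $A_t$ are unread. We use the tilting argument of Shannon et al. (1967).

Let $p$ and $q$ be the joint densities of these edges under the two labels that attain $s_{\rm Ch}(u;A_t)$. Let $\alpha$ minimize $\int p^\alpha q^{1-\alpha}$, and let $R$ be the law with density proportional to $p^\alpha q^{1-\alpha}$. Under $R$, the variable $\log(p/q)$ has mean zero and variance $O(L)$. Jensen's inequality gives
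$$q_t\ge(\min_a\pi_a)\int\min(p,q)\ge c\,e^{-s_{\rm Ch}(u;A_t)}\,\mathbb E_Re^{-|\log(p/q)|}\ge e^{-s_{\rm Ch}(u;A_t)-O(\sqrt L)}. \tag{11}$$
The first visited vertex of each $\theta$-trap avoiding the seed thus contributes at least $n^{-\theta-o(1)}$ to $\sum_tq_t$. Proposition 16(b) and (10) complete the proof of Theorem 4(b). □

*Proof of Corollary 7.* Part (a) follows from Proposition 5, because $-\log\phi/(1-\phi)$ is decreasing on $(0,1)$.

For (b), $\log\phi_t$ is convex and symmetric about $t=1/2$. Hence $s_{\rm Ch}=s_{\rm Hel}$ and $I=\min_{a\ne b}\langle1-\phi_{1/2}\rangle_{ab}$. Since $1-\sqrt\phi>(1-\phi)/2$ for $\phi<1$, Proposition 5 gives $E_{\rm blind}>I/2$.

Now fix a scaffold $T$ and a pair $a,b$ that attains $I$. Put
$$Y_u=\prod_{v:\,T(v)<T(u)}\phi_{1/2}\big(P_{a\sigma^*(v)}(|u-v|),P_{b\sigma^*(v)}(|u-v|)\big),\qquad Y=\sum_{u\in V}Y_u.$$
For a vertex at location $x$, we have $\mathbb EY_x=n^{-e(x)}$, where $e(x)$ is the integral defining $\langle1-\phi_{1/2}\rangle_{ab}$ restricted to locations that precede $x$. In almost every pair of locations, exactly one precedes the other. So the spatial average of $e$ is $I/2$, and Jensen's inequality gives $\mathbb EY\ge\lambda n^{1-I/2}$.

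Each $Y_u$ lies in $[0,1]$, depends only on $B(u,r)$, and cannot increase when a point is added. The two-point Mecke equation therefore gives $\operatorname{Var}Y\le CL\,\mathbb EY$. When $I<2$, it follows that $Y\ge\frac12\mathbb EY$ whp.

By (11), each vertex that is neither in the seed nor adjacent to it contributes at least $e^{-O(\sqrt L)}Y_u$ to $\sum_tq_t$. Only $n^{o(1)}$ vertices are excluded, and (10) finishes the proof. □
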